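# Thresholding Linear Bandits at a Deadline: Tracking Costs Exactly a Factor of Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what an asymptotically optimal algorithm for the Thresholding Bandit Problem (TBP) in Gaussian linear bandits can guarantee at a deterministic time, when its sampling rule does not depend on the confidence level $\delta$. Such an algorithm stops after about $T^\star\log(1/\delta)$ rounds on average. For every arm set in dimension at least two, we prove that in the worst case it needs twice as many rounds for its current answer to be correct with probability $1-\delta$, and four times as many to have stopped with that probability. We construct one algorithm that achieves the constants 1, 2 and 4 together at every instance.

## 1 Introduction

In the linear TBP, a learner samples arms whose means are linear in an unknown parameter $\theta$, and must report which means exceed a threshold $\rho$. Ochoa Rivera and Tewari (2024) bound the expected stopping time from below through a characteristic time $T^\star_\theta$. Their algorithm, Lazy Track-Threshold-and-Stop (Lazy TTS), drives the sampling proportions to those of an oracle that knows $\theta$.

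The leading term of the expected stopping time is therefore settled. An experiment, however, may be interrupted before its stopping rule fires. The oracle, interrupted at time $t$, errs with probability $\exp(-t/T^\star_\theta+o(t))$. We ask how much of this exponent can be kept by an algorithm that converges to the oracle's proportions. The answer is exactly one half, for every arm set of dimension at least two and every threshold.

### 1.1 Contributions

- We prove that no asymptotically optimal sampling rule guarantees more than half of the oracle's error exponent, whatever decision rule it uses (Theorem 3.4). With two orthonormal arms, no such rule with consistent decisions has a better exponent than round-robin sampling at any instance (Corollary 3.3).
- We construct an asymptotically optimal algorithm that has at least half of the oracle's exponent at every instance (Theorem 4.5). Lazy TTS can have exponent zero (Proposition 5.1).
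- For every $s\in(0,1]$, the same algorithm stops within $((1+\sqrt s)^2+o(1))\,T^\star_\theta\log(1/\delta)$ rounds with probability $1-\delta^s$. This constant is also the best possible (Theorem 3.5).

### 1.2 Related work

Track-and-Stop is due to Garivier and Kaufmann (2016), and its lazy linear version to Jedra and Proutiere (2020). Degenne et al. (2020) gave the characteristic time of the linear TBP and an algorithm attaining it in expectation. Mason et al. (2022) bound the stopping time with probability $1-\delta$, losing a logarithm of the smallest gap. Balagopalan et al. (2025) obtain exponential tails for the stopping time in best-arm identification (BAI).

For a fixed budget and unit variance, let $H$ be the sum of the inverse squared gaps, so that $T^\star_\theta\le 2H$. Locatelli et al. (2016) prove the exponent $1/(64H)$, which is $1/32$ of the oracle's when the arms are linearly independent. Wu et al. (2024) prove $1/(16dH)$ in the linear case. For $\epsilon$-BAI, Jourdan et al. (2023) combine asymptotic optimality with error bounds at all times, without sharp constants for the latter.

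The closest negative results concern BAI. Degenne (2023) shows that every algorithm for $K$ Gaussian arms loses a factor $\Omega(\log K)$ against the oracle. Li and Wan (2026) show that, with unknown variances, every consistent procedure that tracks the rate-optimal allocation has exponent zero. In our problem the loss from tracking is a universal constant, which we determine.

Proposition 3.2 uses the change of measure of Komiyama et al. (2022) and Degenne (2023). For a single Gaussian mean, the factor four between fixed-sample and sequential tests is classical (Bechhofer, 1960). The new point is that it remains attainable for every arm set. Our algorithm uses predictive likelihood ratios (Robbins and Siegmund, 1974) and Blackwell's (1956) approachability strategy. We verify Blackwell's condition by an invariance argument, a viewpoint developed by As Soulaimani et al. (2009).

## 2 Problem Formulation

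The arms $x_1,\dots,x_K\in\mathbb R^d$ are nonzero, span $\mathbb R^d$, and have norm at most $L$. In round $t$ the learner pulls $a_t$ and observes $r_t=x_{a_t}^\top\theta+\eta_t$, with independent $\eta_t\sim N(0,1)$. For variance $\sigma^2$, replace $T_\theta^\star$ by $\sigma^2T_\theta^\star$ in the results. We treat the exact problem, with tolerance $\epsilon=0$.

Put $f_a(\theta)=x_a^\top\theta-\rho$, $H_a=\{f_a=0\}$ and $\Theta=\mathbb R^d\setminus\bigcup_aH_a$. The correct answer is $\Pi(\theta)=\{a:f_a(\theta)>0\}$. We call the connected components of $\Theta$ *cells*. Each cell $\Omega$ has its own answer $\Pi(\Omega)$, and $\Omega(\theta)$ is the cell of $\theta$.

Let $\Lambda$ be the simplex over the arms and $A_\lambda=\sum_a\lambda_ax_ax_a^\top$. For $\theta\in\Theta$ define
$$\psi(\theta,\lambda)=\inf_{\theta'\in\Theta\setminus\Omega(\theta)}\tfrac12\|\theta-\theta'\|^2_{A_\lambda}=\min_a\frac{f_a(\theta)^2}{2\|x_a\|^2_{A_\lambda^{-1}}},$$
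where the last expression is read as zero if $A_\lambda$ is singular. This function is concave and continuous in $\lambda$. Its maximum is $1/T^\star_\theta$, and its maximizers form a compact convex set $C^\star(\theta)$.

We write $g(\theta)=\sqrt{2/T^\star_\theta}$ on $\Theta$ and $g=0$ elsewhere. For $\lambda\in C^\star(\theta)$ and every arm $a$,
$$g(\theta)\|x_a\|_{A_\lambda^{-1}}\le|f_a(\theta)|,\qquad\text{equivalently}\qquad A_\lambda\succeq \frac{g(\theta)^2}{f_a(\theta)^2}\,x_ax_a^\top. \tag{1}$$

**Definition 2.1.** An algorithm is *$\delta$-correct* if, for all $\theta\in\Theta$, its stopping time $\tau_\delta$ is almost surely finite and it returns $\Pi(\theta)$ with probability at least $1-\delta$. A sampling rule that does not depend on $\delta$ is *asymptotically optimal* if it can be completed to $\delta$-correct algorithms with $\limsup_{\delta\to0}\mathbb E_\theta[\tau_\delta]/\log(1/\delta)\le T^\star_\theta$ for all $\theta\in\Theta$.

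**Definition 2.2.** Let $N(t)$ be the vector of pull counts. A sampling rule is *tracking* if $\operatorname{dist}(N(t)/t,C^\star(\theta))\to0$ in $\mathbb P_\theta$-probability for all $\theta\in\Theta$.

Lazy TTS is tracking; see the proof of Theorem 4.7 of Ochoa Rivera and Tewari (2024).

**Definition 2.3.** If $\phi_t$ is the answer given after $t$ rounds, the *error exponent* is
$$\mathcal R(\theta)=\liminf_{t\to\infty}-\tfrac1t\log\mathbb P_\theta[\phi_t\ne\Pi(\theta)].$$
The decisions are *consistent* if this probability tends to zero for all $\theta\in\Theta$.

By the Gaussian tail estimate, an oracle that uses fixed proportions in $C^\star(\theta)$ and least squares has $\mathcal R(\theta)=1/T^\star_\theta$.

## 3 Lower Bounds

### 3.1 Geometric Intuition

Take arms $e_1,e_2$, threshold $0$, and $0<\theta_1\ll\theta_2$. The oracle spends almost all its samples on arm 1, and its exponent is about $\theta_1^2/2$.

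Suppose the data look as if they came from $\mu=(\theta_1/2,-M)$, with $M$ large. A tracking rule then gives arm 2 a share of about $\theta_1^2/(4M^2)$, and misclassifies it. Under $\theta$, such data cost $\theta_1^2/8$ per round in log-probability on each of the two arms. The total is $\theta_1^2/4$, half of the oracle's exponent. Thus a moderate error on the hard arm draws samples away from the easy arm. We show that every arm set with $d\ge2$ allows this.

### 3.2 Lower bounds

We use the following consequence of the data-processing inequality. For an event $E$ determined by the first $t$ rounds,
$$\log\frac1{\mathbb P_\theta[E]}\le\frac{\mathrm{KL}_t(\mu,\theta)+\log2}{\mathbb P_\mu[E]},\qquad \mathrm{KL}_t(\mu,\theta)=\tfrac12\sum_a\mathbb E_\mu[N_a(t)]\,(x_a^\top(\theta-\mu))^2. \tag{2}$$

**Lemma 3.1.** (a) For any family of $\delta$-correct algorithms, any $\mu\in\Theta$ and any $c<1$, we have $\mathbb P_\mu[\tau_\delta>cT^\star_\mu\log(1/\delta)]\to1$. (b) Every asymptotically optimal sampling rule is tracking.

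*Proof.* Put $u=\log(1/\delta)$ and $\tau=\tau_\delta$, and fix $\xi\in(0,1/2)$. By compactness there is a finite $F\subset\Theta\setminus\Omega(\mu)$ such that
$$\min_{\theta'\in F}\tfrac12\|\mu-\theta'\|^2_{A_\lambda}\le\psi(\mu,\lambda)+\xi\quad\text{for all }\lambda\in\Lambda.$$
For $\theta'\in F$, let $Z_t$ be the log-likelihood ratio of $\mu$ to $\theta'$. Correctness at $\theta'$ gives
$$\mathbb P_\mu[\text{the output is }\Pi(\mu),\ Z_\tau\le(1-\xi)u]\le e^{(1-\xi)u}\delta=\delta^\xi.$$
Under $\mu$ we have $Z_t=\frac t2\|\mu-\theta'\|^2_{A_{N(t)/t}}+M_t$, where $M_t$ is a martingale with conditionally Gaussian increments of bounded variance. By Ville's inequality, $\mathbb P_\mu[\exists t:M_t>\xi t+\xi u]\to0$. Hence, with probability tending to one,
$$\tau\,\big(\psi(\mu,N(\tau)/\tau)+2\xi\big)\ge(1-2\xi)u. \tag{3}$$
Since $\psi\le1/T^\star_\mu$ and $\xi$ is arbitrary, (a) follows.

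For an asymptotically optimal rule, (a) and the bound on the mean give $\tau/u\to T^\star_\mu$ in probability. Then (3) forces $\psi(\mu,N(\tau)/\tau)\to1/T^\star_\mu$, so $N(\tau)/\tau$ approaches $C^\star(\mu)$. Finally take $u=t/T^\star_\mu$, and note that $\|N(t)-N(\tau)\|_1/t=|t-\tau|/t\to0$ in probability. ∎

**Proposition 3.2.** Consider a tracking rule with consistent decisions. For every $\mu\in\Theta$ there is $\lambda\in C^\star(\mu)$ such that $\mathcal R(\theta)\le\frac12\|\theta-\mu\|^2_{A_\lambda}$ for all $\theta\in\Theta\setminus\Omega(\mu)$.

*Proof.* Let $\lambda$ be a subsequential limit of $\mathbb E_\mu[N(t)]/t$. It lies in $C^\star(\mu)$ because that set is closed and convex. Apply (2) to $E=\{\phi_t=\Pi(\mu)\}$ along the subsequence. ∎

**Corollary 3.3.** For two orthonormal arms, a tracking rule with consistent decisions has $\mathcal R(\theta)\le\min_af_a(\theta)^2/4$ at every $\theta\in\Theta$. This is the exponent of round-robin sampling with least squares.

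*Proof.* By symmetry assume $\rho=0$ and $0<\theta_1\le\theta_2$. At $\mu=(\theta_1/2,-M)$ the optimal design is unique, with $\lambda_2=\mu_1^2/(\mu_1^2+M^2)$. Apply Proposition 3.2 and let $M\to\infty$. ∎

For a general arm set we work near one hyperplane. Let $x_1$ be an arm of largest norm and $v=x_1/\|x_1\|^2$. Then $|x_b^\top v|\le1$, with equality only for $x_b=\pm x_1$. Let $I=\{b:H_b\ne H_1\}$, and call $\theta_0\in H_1$ *generic* if it lies on no $H_b$ with $b\in I$. For generic $\theta_0$, as $\zeta\downarrow0$, every $\lambda\in C^\star(\theta_0+\zeta v)$ satisfies
$$\zeta^2\big(1-O(\zeta^2)\big)\le g(\theta_0+\zeta v)^2\le\zeta^2\|v\|^2_{A_\lambda}\le\zeta^2. \tag{4}$$
The upper bounds follow from (1) and $|x_b^\top v|\le1$. For the lower bound, give the arms $b\in\{1\}\cup I$ weights $\lambda'_b$ proportional to $f_b(\theta_0+\zeta v)^{-2}$, and use $\|x_b\|^2_{A_{\lambda'}^{-1}}\le1/\lambda'_b$. Arms outside $I$ impose the same constraint as arm 1.

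**Theorem 3.4.** Let $d\ge2$. Consider any tracking rule, in particular any asymptotically optimal one, with any decisions $\phi_t$. If $\mathcal R(\theta)\ge\kappa/T^\star_\theta$ for all $\theta\in\Theta$, then $\kappa\le1/2$.

*Proof.* Assume $\kappa>0$, so that the decisions are consistent. Fix a generic $\mu_0$ and put $\mu=\mu_0+\zeta v$. Let $\lambda$ be given by Proposition 3.2, and write $A=A_\lambda$. Then
$$\kappa\, g(\theta)^2\le\|\theta-\mu\|_A^2\qquad\text{for all }\theta\in\Theta\setminus\Omega(\mu). \tag{5}$$
By (4), the arms other than $\pm x_1$ have total weight $O(\zeta^2)$. Their contribution $R$ to $A$ therefore satisfies $\|R\|=O(\zeta^2)$ and $R\preceq A\preceq x_1x_1^\top+R$.

Some $a\in I$ attains the minimum defining $\psi(\mu,\lambda)$. Otherwise $\lambda$ would be a local, hence global, minimizer of the convex function $\|x_1\|^2_{A_\lambda^{-1}}$ over nonsingular designs. The infimum of that function is at most 1. But $d\ge2$ and $A\succ0$ imply $\|v\|_A<1$, so $\|x_1\|_{A^{-1}}\ge1/\|v\|_A>1$, a contradiction.

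For this arm there is $h$ with $\mu+h\in H_a$ and $\|h\|_A=g(\mu)\le\zeta$. By (1), $|x_b^\top h|\le|f_b(\mu)|$ for all $b$. So $h$ stays bounded and $|x_1^\top h|\le\zeta$. Pass to a sequence $\zeta\to0$ along which $a$ is fixed and $h\to h_0$. Then $x_1^\top h_0=0$ and $f_a(\mu_0+h_0)=0$.

For all but finitely many $\xi>0$, the point $\theta_0=\mu_0+(1+\xi)h_0$ is generic. It satisfies $f_a(\theta_0)=-\xi f_a(\mu_0)$. Thus, for small $\zeta$, the point $\theta=\theta_0+2\zeta v$ belongs to $\Theta\setminus\Omega(\mu)$, and $g(\theta)^2=(4+o(1))\zeta^2$ by (4).

We also have $x_1^\top(\theta-\mu)=\zeta$ and $\theta-\mu=(1+\xi)h+o(1)$. Therefore
$$\|\theta-\mu\|_A^2\le\zeta^2+\|\theta-\mu\|_R^2\le\big(1+(1+\xi)^2+o(1)\big)\zeta^2.$$
Now (5) gives $4\kappa\le1+(1+\xi)^2$. Let $\xi\to0$. ∎

The condition $d\ge2$ is needed. For $d=1$, always pulling the longest arm is the oracle's rule.

**Theorem 3.5.** Let $s>0$ and $c<(1+\sqrt s)^2$. There is $\theta\in\Theta$ at which every family of $\delta$-correct algorithms satisfies $\mathbb P_\theta[\tau_\delta>cT^\star_\theta\log(1/\delta)]>\delta^s$ for all small $\delta$.

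*Proof.* We may assume $c>1$. Choose $b>0$ with $1-\sqrt{s/c}<b<1/\sqrt c$. For a generic $\mu_0$, put $\theta=\mu_0+\zeta v$ and $\mu=\mu_0+b\zeta v$. By (4) we can fix $\zeta$ so small that
$$T^\star_\mu>cT^\star_\theta\qquad\text{and}\qquad cT^\star_\theta(1-b)^2\zeta^2/2<s.$$
Let $t=\lfloor cT^\star_\theta\log(1/\delta)\rfloor$. Lemma 3.1(a) gives $\mathbb P_\mu[\tau_\delta>t]\to1$, while $\mathrm{KL}_t(\mu,\theta)\le t(1-b)^2\zeta^2/2$. Apply (2). ∎

## 4 Algorithm

An algorithm that matches these bounds must follow the optimal proportions while the data support one parameter. It must also recover, with no further loss, when the data turn to another. We achieve both by steering the whole likelihood function toward a fixed target set.

### 4.1 Least-squares statistic

Before round $t$ the algorithm chooses a prediction $\mu_t\in\mathbb R^d$. It maintains the quadratic function
$$\ell_t(\theta)=\sum_{i\le t}\Big[(r_i-x_{a_i}^\top\theta)^2-(r_i-x_{a_i}^\top\mu_i)^2\Big].$$
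Under $\mathbb P_\theta$, the process $\exp(\ell_t(\theta)/2)$ is a likelihood-ratio martingale with mean one. Ville's inequality gives
$$\mathbb P_\theta[\exists t:\ell_t(\theta)\ge2u]\le e^{-u}. \tag{6}$$

We identify a quadratic $z(\theta)=(1,\theta)^\top Z(1,\theta)$ with its symmetric matrix $Z$, and use the Frobenius inner product and norm. Nonnegative quadratics correspond to $Z\succeq0$. We write $Q_{\mu,\lambda}(\theta)=\|\theta-\mu\|^2_{A_\lambda}$, and $Q_{\mu,a}$ when $\lambda$ is the point mass at $a$.

### 4.2 Sampling Rule

Put $\Phi_z=z-g^2/2$. For a cell $\Omega$, let $\mathcal Z_\Omega$ be the set of nonnegative quadratics $z$ with the following three properties.

**(T1)** $\Phi_z(\theta')\ge0$ for all $\theta'\notin\Omega$.

**(T2)** For all $\theta\in\Omega$, $\theta'\in\Theta$ and arms $a$ with $f_a(\theta)f_a(\theta')<0$,
$$\frac{\Phi_z(\theta)}{|f_a(\theta)|}+3\,\frac{\Phi_z(\theta')}{|f_a(\theta')|}\ge0.$$

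**(T3)** For all $\theta\in\Omega$, $\theta'\notin\Omega$ and $\alpha\in[0,\frac12]$,
$$(1-\alpha)z(\theta)+\alpha z(\theta')\ge\alpha(1-\alpha)g(\theta)^2.$$

Each $\mathcal Z_\Omega$ is closed, convex, and stable under adding nonnegative quadratics. The target for $\ell_t/t$ is the finite union $\mathcal Z=\bigcup_\Omega\mathcal Z_\Omega$.

Condition (T1) will give the error exponent, and (T3) the stopping time. Condition (T2) allows the answer to change: under it, (T1) can fail only when $\Phi_z>0$ on all of $\Omega$. The asymmetric weight 3 is what the optimal proportions can support.

**Lemma 4.1.** If $\mu\in\Omega$ and $\lambda\in C^\star(\mu)$, then $Q_{\mu,\lambda}\in\mathcal Z_\Omega$.

When $\mu$ lies in another cell we need a different design.

**Lemma 4.2.** For every $\mu\in\mathbb R^d$ there is $\lambda\in\Lambda$ such that $Q_{\mu,\lambda}$ satisfies (T2) for every cell.

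Together, the two designs allow us to stay in the target.

**Lemma 4.3.** For every $z\in\mathcal Z$ and $\mu\in\Theta$ there is $\lambda\in\Lambda$ such that $(1-\xi)z+\xi Q_{\mu,\lambda}\in\mathcal Z$ for all small $\xi>0$.

### 4.3 Stopping Rule

The algorithm holds a current cell $\Omega_t$ and answers $\phi_t=\Pi(\Omega_t)$ if interrupted. It stops at
$$\tau_\delta=\inf\Big\{t\ge1:\ \inf_{\theta'\notin\Omega_t}\ell_t(\theta')\ge2\log(1/\delta)\Big\}.$$
By (6), it stops with a wrong answer with probability at most $\delta$.

**Algorithm 1 (Project-and-Stop).** Set $\ell_0=0$ and $G_0=0$. For $t=1,2,\dots$:

1. Write the first column of $G_{t-1}$ as $(w_0,w)\in\mathbb R\times\mathbb R^d$. Set $\mu_t=w/(w_0+t^{-1/3}\|G_{t-1}\|)$, or $\mu_t=0$ if $G_{t-1}=0$.
2. Pull $a_t\in\arg\max_a\langle G_{t-1},Q_{\mu_t,a}\rangle$ and update $\ell_t$.
3. Choose a cell $\Omega_t$ minimizing $\operatorname{dist}(\ell_t/t,\mathcal Z_\Omega)$. Let $z_t$ be the projection of $\ell_t/t$ onto $\mathcal Z_{\Omega_t}$, and set $G_t=tz_t-\ell_t$.
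4. If $t=\tau_\delta$, return $\phi_t$.

Ties are broken in a fixed order. Steps 1–3 use neither $\delta$ nor a horizon, and we regard them as running forever.

### 4.4 Sample complexity analysis

**Lemma 4.4.** For every sequence of rewards, $G_t\succeq0$ and
$$\|G_t\|\le c_0\,t^{1/3}\Big(t+\sum_{i\le t}r_i^2\Big)^{1/2},$$
where $c_0$ depends only on the arms and $\rho$.

**Theorem 4.5.** Project-and-Stop is $\delta$-correct, and the following hold at every $\theta\in\Theta$.

1. Both $\limsup_{\delta\to0}\mathbb E_\theta[\tau_\delta]/\log(1/\delta)$ and, almost surely, $\limsup_{\delta\to0}\tau_\delta/\log(1/\delta)$ are at most $T^\star_\theta$.
2. $\mathcal R(\theta)\ge1/(2T^\star_\theta)$.
3. If $s\in(0,1]$ and $c>(1+\sqrt s)^2$, then $\mathbb P_\theta[\tau_\delta>cT^\star_\theta\log(1/\delta)]\le\delta^s$ for all small $\delta$.

The three constants match Lemma 3.1(a), Theorem 3.4 and Theorem 3.5 respectively. The proofs for this section are in the Appendix.

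## 5 Comparison with Lazy TTS

Tracking alone guarantees no positive exponent. The conditions of Ochoa Rivera and Tewari (2024) allow the design to be recomputed only at the times $2^{2^k}$, because the last update before $t$ then occurs no earlier than $\sqrt t$.

**Proposition 5.1.** With this schedule, arms $e_1,e_2$, threshold $0$ and least-squares decisions, Lazy TTS has $\mathcal R(\theta)=0$ at $\theta=(1,1)$.

*Proof.* Let $n=2^{2^k}$ and $t=n^2$. Consider the environment in which arm 2 always has mean $-1$, while arm 1 has mean $0$ up to round $n$ and mean $1$ afterwards. There, forced exploration gives $\hat\theta_n\to(0,-1)$ in probability as $k\to\infty$. So the weight $\lambda_2=\hat\theta_{n,1}^2/\|\hat\theta_n\|^2$ used between rounds $n$ and $t$ tends to zero.

There are $O(\sqrt t)$ forced pulls, and a tracking step pulls an arm only if its count is at most its cumulative weight. Hence $N_2(t)\le t\lambda_2+O(n)$. Arm 2 is rejected at time $t$ with probability tending to one. The divergence from this environment to $\theta$ is at most $n/2+2\,\mathbb E[N_2(t)]=o(t)$. The inequality in (2) holds for any two environments, and finishes the proof. ∎

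## 6 Summary and discussion

An asymptotically optimal sampling rule for the linear TBP can guarantee half of the oracle's error exponent, and for $d\ge2$ no more. It can do so together with the best possible constant for the $(1-\delta)$-quantile of its stopping time. Theorems 3.4 and 3.5 hold for every arm set but are worst-case in $\theta$, so particular instances may allow better constants.

Project-and-Stop is a statistical construction, and we do not know how to compute its projection efficiently. We also leave open the corresponding constants for a tolerance $\epsilon>0$.

## 7 Appendix

### Proof of Lemma 4.1

Let $A=A_\lambda$, $g_0=g(\mu)$ and $z=Q_{\mu,\lambda}$. Define unit vectors and normalized gaps by
$$u_a=\operatorname{sign}(f_a(\mu))\frac{A^{-1/2}x_a}{\|x_a\|_{A^{-1}}},\qquad m_a=\frac{|f_a(\mu)|}{\|x_a\|_{A^{-1}}}\ge g_0.$$
For a parameter $\theta$, put $h=A^{1/2}(\theta-\mu)$ and $F_a=m_a+u_a^\top h$. Then $z(\theta)=\|h\|^2$ and $|F_a|=|f_a(\theta)|/\|x_a\|_{A^{-1}}$. Moreover, $F_a>0$ exactly when $\theta$ is on the same side of $H_a$ as $\mu$.

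**Step 1: optimality of $\lambda$.** Represent a design $\lambda'$ by $B=A^{-1/2}A_{\lambda'}A^{-1/2}$. The identity matrix minimizes $\max_bu_b^\top B^{-1}u_b/m_b^2$ over these matrices.

The first-order condition for a maximum of smooth convex functions gives a probability vector $\nu$, supported on $\{b:m_b=g_0\}$, with the following property. For $M=\sum_b\nu_bu_bu_b^\top$, the derivative of $\operatorname{tr}(MB^{-1})$ at the identity toward any design is nonnegative. That is,
$$\operatorname{tr}(MB)\le\operatorname{tr}M=1\quad\text{for every design}.$$

**Step 2: two bounds on $g$.** Let $\theta\in\Theta$ and $g=g(\theta)$, and let $B$ represent a design in $C^\star(\theta)$. By (1), $g^2u_b^\top B^{-1}u_b\le F_b^2$ for all $b$. Also $\operatorname{tr}(MB^{-1})\ge2-\operatorname{tr}(MB)\ge1$. Averaging over $\nu$ and using Minkowski's inequality gives
$$g\le\Big(\sum_b\nu_bF_b^2\Big)^{1/2}\le g_0+\|h\|_M\le g_0+\|h\|. \tag{7}$$
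Again by (1), $B\succeq g^2u_au_a^\top/F_a^2$. Taking the trace against $M$ gives
$$g\,\|u_a\|_M\le|F_a|\quad\text{for every }a. \tag{8}$$

**Step 3: (T1) and (T2).** Fix $a$ and write $h=(F_a-m_a)u_a+k$ with $k\perp u_a$. By (7) and (8),
$$g^2\le gg_0+|F_a-m_a||F_a|+g\|k\|\le\tfrac12g^2+m_a^2+|F_a-m_a||F_a|+\|k\|^2.$$
Since $z(\theta)=(F_a-m_a)^2+\|k\|^2$ and $|F_a-m_a|\le|F_a|+m_a$, it follows that
$$\Phi_z(\theta)\ge(F_a-m_a)^2-m_a^2-|F_a-m_a||F_a|\ge-2m_aF_a-m_a|F_a|.$$
So $\Phi_z/|F_a|\ge-3m_a$ on the side of $H_a$ containing $\mu$, and $\Phi_z/|F_a|\ge m_a$ on the other side. This proves (T2), and (T1) on $\Theta$. Outside $\Theta$, (T1) holds because $g=0$.

**Step 4: (T3).** A point $\theta'\notin\Omega$ has $F_a\le0$ for some $a$, so $\sqrt{z(\theta')}\ge g_0$. By (7), $\sqrt{z(\theta)}+\sqrt{z(\theta')}\ge g(\theta)$. Now use $(1-\alpha)p^2+\alpha q^2\ge\alpha(1-\alpha)(p+q)^2$. ∎

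### Proof of Lemma 4.2

Each constraint in (T2) has the form $\mathbb E_\pi\Phi_z\ge0$. Here $\pi$ is the probability measure on $\{\theta,\theta'\}$ whose masses $\omega,\omega'$ satisfy $\omega'|f_a(\theta')|=3\omega|f_a(\theta)|$.

Let $e$ and $V>0$ be the mean and variance of $f_a$ under $\pi$. Then $|e|=2\omega|f_a(\theta)|$ and
$$V=\omega\omega'\big(|f_a(\theta)|+|f_a(\theta')|\big)^2\ge4\omega\omega'|f_a(\theta)f_a(\theta')|=3e^2. \tag{9}$$

Take finitely many such measures $\pi_1,\dots,\pi_n$. For a probability vector $p$, let $\mathbb E_p$ and $\Sigma_p$ be the expectation and covariance under $\sum_jp_j\pi_j$. We claim that
$$\mathbb E_p[g^2]\le2\max_bx_b^\top\Sigma_px_b. \tag{10}$$
This implies the lemma. Indeed, it gives $\max_b\mathbb E_p[Q_{\mu,b}-g^2/2]\ge0$ for all $p$. By the minimax theorem, one $\lambda$ satisfies the $n$ constraints. By compactness of $\Lambda$, one $\lambda$ satisfies all constraints.

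**Step 1: a quantity to maximize.** For each support point $\theta$, fix $\lambda(\theta)\in C^\star(\theta)$ and put $B_\theta=A_{\lambda(\theta)}/g(\theta)^2\succ0$. Define
$$h_p(\theta)=\frac1{\operatorname{tr}(B_\theta\Sigma_p)},\qquad J(p)=\mathbb E_p[h_p].$$
Since $\Sigma_p\neq0$, the function $J$ is smooth on the simplex. Since $h_p\ge g^2/\max_bx_b^\top\Sigma_px_b$, it suffices to prove $\max J\le2$.

**Step 2: the first-order condition.** Let $p$ maximize $J$. Write $h=h_p$, $J=J(p)$, $\bar\theta=\mathbb E_p\theta$, and
$$J_j=\mathbb E_{\pi_j}[h],\qquad W_j=\mathbb E_{\pi_j}[(\theta-\bar\theta)(\theta-\bar\theta)^\top],\qquad\bar B=\mathbb E_p[h^2B_\theta].$$
The derivative of $\Sigma_p$ toward vertex $j$ is $W_j-\Sigma_p$, and $\operatorname{tr}(\bar B\Sigma_p)=J$. So the derivative of $J$ toward vertex $j$ is
$$(J_j-J)-\operatorname{tr}\big(\bar B(W_j-\Sigma_p)\big)=J_j-\operatorname{tr}(\bar BW_j).$$
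These derivatives are nonpositive and have $p$-average zero. They therefore vanish on the support of $p$. Choose $j$ in the support with $J_j\le J$.

**Step 3: using the arm of $\pi_j$.** Let $a,e,V$ belong to $\pi_j$. Let $m$ and $S$ be the mean and variance of $f_a$ under the mixture. By (1) and Cauchy–Schwarz,
$$\bar B\succeq\mathbb E_p[h^2/f_a^2]\,x_ax_a^\top\succeq\frac{J^2}{m^2+S}\,x_ax_a^\top.$$
Also (1) gives $hS\le f_a^2$ at each support point, so $J_jS\le e^2+V$. Since $J_j=\operatorname{tr}(\bar BW_j)$ and $x_a^\top W_jx_a=(m-e)^2+V$, we obtain
$$J^2\big((m-e)^2+V\big)\le J_j(m^2+S)\le Jm^2+e^2+V\le2J(m-e)^2+(2J+1)e^2+V.$$
Suppose $J>2$. The terms in $(m-e)^2$ can then be dropped, and (9) yields $3J^2\le2J+4$. This is false for $J>2$, which proves (10). ∎

### Proof of Lemma 4.3

If $z\in\mathcal Z_{\Omega(\mu)}$, use Lemma 4.1 and convexity. This covers the case where $\Phi_z\ge0$ everywhere, because such a $z$ belongs to every $\mathcal Z_\Omega$. Indeed, (T1) and (T2) are immediate, and a nonnegative quadratic with $\Phi_z\ge0$ on $\Omega$ satisfies (T3) since $\alpha\le1/2$.

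Otherwise $z\in\mathcal Z_\Omega$ for a cell with $\mu\notin\Omega$, and $\Phi_z(\theta_0)<0$ for some $\theta_0\in\Omega$. Let $Q=Q_{\mu,\lambda}$ be given by Lemma 4.2. Since $\Phi_Q(\mu)<0$, condition (T2) with $\theta'=\mu$ shows that $\Phi_Q>0$ on $\Omega$. Hence $Q$ satisfies (T3) for $\Omega$.

It follows that $z_\xi=(1-\xi)z+\xi Q$ satisfies (T2) and (T3) for $\Omega$. For small $\xi$ we still have $\Phi_{z_\xi}(\theta_0)<0$. Then (T2) with $\theta=\theta_0$ gives $\Phi_{z_\xi}>0$ on $\Theta\setminus\Omega$. Outside $\Theta$ we have $\Phi_{z_\xi}=z_\xi\ge0$. So (T1) holds as well. ∎

### Proof of Lemma 4.4

Fix any $z_0\in\mathcal Z$, and let $c$ denote constants that depend only on the arms and $\rho$.

For $t\ge1$, the point $z_t$ is a nearest point of $\mathcal Z$ to $\ell_t/t$. Hence $\langle G_t,P\rangle\ge0$ whenever $z_t+\xi P\in\mathcal Z$ for all small $\xi>0$. Taking any $P\succeq0$ shows that $G_t\succeq0$. Taking $P=Q_{\mu,\lambda}-z_t$ from Lemma 4.3 shows that
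$$\max_a\langle G_t,Q_{\mu,a}\rangle\ge\langle G_t,z_t\rangle. \tag{11}$$
This holds for $\mu\in\Theta$, and for all $\mu$ by continuity. It is trivial for $t=0$.

Consider round $t$. Write $G=G_{t-1}$, $\beta=t^{-1/3}$, $x=x_{a_t}$ and $\hat r=x^\top\mu_t$. Since $G\succeq0$, we have $\|w\|^2\le w_0\|G\|$, and therefore $\|\mu_t\|\le1/(2\sqrt\beta)$. The increment $q_t=\ell_t-\ell_{t-1}$ is
$$q_t(\theta)=Q_{\mu_t,a_t}(\theta)-2(r_t-\hat r)\,x^\top(\theta-\mu_t).$$
The inner product of $G$ with the function $x^\top(\theta-\mu_t)$ is $x^\top(w-w_0\mu_t)=\beta\|G\|\hat r$. By (11) and the choice of $a_t$,
$$\langle G,z_{t-1}-q_t\rangle\le2\beta\|G\|(r_t-\hat r)\hat r\le2\beta\|G\||r_t||\hat r|\le L\,t^{-1/6}\|G\||r_t|.$$
The choice of $z_t$ gives $\|G_t\|\le\|tz_{t-1}-\ell_t\|=\|G+z_{t-1}-q_t\|$. Thus
$$\|G_t\|^2\le\|G_{t-1}\|^2+2Lt^{-1/6}|r_t|\,\|G_{t-1}\|+\|z_{t-1}-q_t\|^2.$$
Sum these inequalities and solve the resulting quadratic inequality for $\max_{i\le t}\|G_i\|$. This gives
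$$\|G_t\|\le2L\sum_{i\le t}i^{-1/6}|r_i|+\Big(\sum_{i\le t}\|z_{i-1}-q_i\|^2\Big)^{1/2}.$$

Put $Y_t=\sum_{i\le t}r_i^2$. By Cauchy–Schwarz the first term is at most $ct^{1/3}\sqrt{Y_t}$. The bound on $\mu_i$ gives $\|q_i\|\le ci^{1/3}(1+|r_i|)$, so $\sum_{i\le t}\|q_i\|^2\le ct^{2/3}(t+Y_t)$.

Finally, $\|z_i\|\le2\|\ell_i/i\|+\|z_0\|$, and Hardy's inequality gives $\sum_{i\le t}\|\ell_i/i\|^2\le4\sum_{i\le t}\|q_i\|^2$. The second term is therefore at most $ct^{1/3}\sqrt{t+Y_t}$. ∎

### Proof of Theorem 4.5

Fix $\theta\in\Theta$, and write $g=g(\theta)$ and $T^\star=2/g^2$. All $o(\cdot)$ terms below are deterministic, refer to $t\to\infty$, and do not depend on $\delta$.

**Step 1: the error exponent.** Let $\mathcal Y_t=\{\sum_{i\le t}r_i^2\le t^{7/6}\}$. The conditional expectations of $e^{r_i^2/4}$ are bounded, so $\mathbb P_\theta[\mathcal Y_t^c]\le\exp(O(t)-t^{7/6}/4)$. On $\mathcal Y_t$, Lemma 4.4 gives
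$$|z_t(\theta')-\ell_t(\theta')/t|\le2c_0t^{-1/12}(1+\|\theta'\|^2)\quad\text{for all }\theta'. \tag{12}$$
Together with (6), this shows that for each fixed $b>0$,
$$\mathbb P_\theta\big[\mathcal Y_t^c\cup\{z_t(\theta)\ge bg^2\}\big]\le\exp\big(-bt/T^\star+o(t)\big). \tag{13}$$
If $\phi_t$ is wrong, then $\theta\notin\Omega_t$, and (T1) gives $z_t(\theta)\ge g^2/2$. Taking $b=1/2$ proves part 2.

**Step 2: an event that forces stopping.** Fix $\alpha\in(0,\frac12)$ and let $\mathcal E_t=\mathcal Y_t\cap\{z_t(\theta)<\alpha^2g^2\}$. On $\mathcal E_t$, (T1) gives $\theta\in\Omega_t$. Then (T3) gives
$$z_t(\theta')\ge(1-\alpha)^2g^2\quad\text{for all }\theta'\notin\Omega_t. \tag{14}$$

To transfer (14) to $\ell_t$ we must control distant $\theta'$. Let $U\succeq0$ be the matrix of the degree-two part of $z_t$. As $\sqrt{z_t}$ is a seminorm of $(1,\theta)$, the triangle inequality gives
$$\big|\sqrt{z_t(\theta+h)}-\|h\|_U\big|\le\alpha g\quad\text{for all }h.$$
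Since the arms span $\mathbb R^d$, there is $D=D(\theta)$ such that every line through $\theta$ meets some $H_a$ within distance $D$ of $\theta$. Applying (14) at that point shows that $\|h\|_U\ge(1-2\alpha)g\|h\|/D$ for all $h$. Hence, for $\theta'\notin\Omega_t$,
$$\sqrt{z_t(\theta')}\ge\max\big\{(1-\alpha)g,\ (1-2\alpha)g\|\theta'-\theta\|/D-\alpha g\big\}.$$
In particular $z_t(\theta')\ge c_1(1+\|\theta'\|^2)$ outside $\Omega_t$, for a constant $c_1=c_1(\theta,\alpha)>0$. Now (12) and (14) yield, on $\mathcal E_t$,
$$\inf_{\theta'\notin\Omega_t}\ell_t(\theta')\ge(1-o(1))\,t(1-\alpha)^2g^2.$$
So for every $c>(1-\alpha)^{-2}$ and all small $\delta$,
$$\mathcal E_t\subseteq\{\tau_\delta\le t\}\quad\text{for all }t\ge t_\delta:=\lfloor cT^\star\log(1/\delta)\rfloor. \tag{15}$$

**Last step.** By (13), $\mathbb P_\theta[\mathcal E_t^c]\le\exp(-\alpha^2t/T^\star+o(t))$, which is summable. Therefore $\mathbb E_\theta[\tau_\delta]\le t_\delta+O(1)$.

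By Borel–Cantelli, almost surely $\tau_\delta\le t_\delta$ for all small $\delta$. Since $\tau_\delta$ is monotone in $\delta$, it is almost surely finite for every $\delta$. This completes the proof of $\delta$-correctness. Letting $\alpha\downarrow0$ and $c\downarrow1$ proves part 1.

For part 3, choose $\alpha$ slightly below $\sqrt s/(1+\sqrt s)\le\frac12$, so that $c\alpha^2>s$ and $c(1-\alpha)^2>1$. Then (15) gives
$$\mathbb P_\theta[\tau_\delta>t_\delta]\le\mathbb P_\theta[\mathcal E_{t_\delta}^c]\le\delta^{c\alpha^2+o(1)}\le\delta^s$$
for all small $\delta$. ∎
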